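# What Does It Cost to Search for a Less Discriminatory Algorithm Without Losing Accuracy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to look for a less discriminatory algorithm is to retrain a model many times and keep the version with the lowest measured disparity. We ask how well any search of this kind can do in a favorable case, where capping true disparity never lowers the mean utility of the retrained models. The search sees $m$ held-out applicants from each of two groups and $n$ from each label class. It must deploy one of the trained models and may lose at most $\eta\le 1/32$ in expected utility. We prove that its optimal worst-case excess disparity, relative to the best of $T\ge4$ training runs, is

$$\Theta\left(\min\left\{1,\ \sqrt{\frac{\log T}{m}}+\frac{\log T}{\sqrt{m(1+n\eta^2)}}\right\}\right).$$

A search that has no labels, or may lose no utility, therefore needs order $\log^2T/\epsilon^2$ applicants to reach a small excess $\epsilon$. Order $\log T/\epsilon^2$ would suffice to measure all $T$ disparities. The lower bound holds even when utility and disparity are independent across runs. In these two cases it is attained by a rule that reads no labels and loses no expected utility.

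## 1 Introduction

Under U.S. disparate impact law, a practice that serves a business need can still be unlawful if another practice would serve that need with a smaller disparity. For predictive models, such an alternative is called a less discriminatory algorithm (LDA). Repeated training runs often yield models with similar accuracy and different disparities, which has led to calls for firms to search for LDAs before deployment [3].

Laufer, Raghavan and Barocas [12] define an LDA as a model projected to have significantly lower disparity and no lower accuracy. They argue that the mathematical and computational obstacles to finding one are weak. They also test a search that retrains up to 100 times and selects the lowest disparity on evaluation data. On the Adult dataset, this reduces out-of-sample disparity, while utility rises for some model types and falls for others.

**An unresolved question.** Some loss of utility is to be expected when fairer models really are less accurate. Suppose they are not. A firm that knew the true disparities could then take the fairest of $T$ runs at no expected cost. Can a firm with finite data do nearly as well?

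Uniform convergence lets it estimate $T$ disparities to within about $\sqrt{\log T/m}$ and $T$ utilities to within about $\sqrt{\log T/n}$. That leaves open the two situations emphasized in [12]: the definition allows no loss of accuracy, and post-deployment data often have no usable labels.

**Our contributions.** We answer the question up to constant factors, for searches that deploy one of the trained models.

- Section 2 gives an example with no trade-off in which selecting the lowest measured disparity makes both utility and true disparity worse.
- Section 3 proves a lower bound for every search that protects utility. With no labels or no tolerance for loss, the worst-case excess disparity is at least of order $\min\{1,\log T/\sqrt m\}$.
- Section 4 gives searches that match the lower bound for all sample sizes and all tolerances $\eta\le1/32$, when there is no trade-off.

### 1.1 Related Literature

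**Searching for LDAs.** The closest follow-up to [12] is by Hays, Laufer, Barocas and Raghavan [10], who certify when a firm can stop retraining. They assume that every sampled model meets the firm's business needs, so the effect of selection on utility does not arise. Auerbach et al. [2] test whether an algorithm can be improved. Finite-sample guarantees for fair learning [1, 9, 14] allow a statistical error in predictive performance. We know of no earlier lower bound for our problem beyond the classical $\sqrt{\log T/m}$.

**Constrained selection.** Joseph et al. [11] study bandit algorithms that never favor a worse arm, and obtain lower bounds from chains of hard-to-distinguish arms. Our ladder construction is similar in spirit. Even-Dar et al. [8] compete with both the best and the average expert on a single loss. A quadratic dependence on the logarithm of the number of hypotheses also appears in replicable learning [4], under a different requirement.

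**Techniques.** We use Fano's method [6] and exponential weights, as in [13]. Dughmi et al. [7] sample exactly from exponential weights on unknown means, using a random and unbounded number of samples. We obtain a weaker exact property from a fixed sample, by Rao–Blackwell averaging. Our labeled search is analyzed by comparing empirical and population Gibbs distributions, an idea from PAC-Bayesian localization [5].

## 2 Nuances in Searching by Retraining

### 2.1 A Formal Setting

**Population and models.** An applicant has features $x$ in a finite set, a group $g\in\{1,2\}$ and a label $y\in\{0,1\}$. A model $h$ maps features to $\{0,1\}$. Following [12], with their cost parameter $\lambda=1$, let

$$\Delta(h)=\Pr[h=1\mid g=1]-\Pr[h=1\mid g=2],\qquad U(h)=\Pr[h=1\mid y=1]-\Pr[h=1\mid y=0].$$

The disparity is $D(h)=|\Delta(h)|$ and the utility is $U(h)$. Logarithms are natural.

**Retraining.** Each training run is an independent draw from a distribution $\nu$ over models. An *instance* is a population together with $\nu$. Our benchmarks are

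$$\bar U=\mathbb E_{h\sim\nu}U(h),\qquad B_T=\mathbb E_{h_1,\dots,h_T\sim\nu}\min_i D(h_i).$$

The first is the utility of not searching. The second is the disparity of the best of $T$ runs, chosen with full information.

**Definition 1.** An instance is *trade-off-free* if $\mathbb E_\nu[U\mid D\le\tau]\ge\bar U$ whenever $\nu(D\le\tau)>0$. It is *independent* if $U(h)$ and $D(h)$ are independent under $\nu$.

Every independent instance is trade-off-free.

**Searches.** A search receives two independent held-out samples. The *group sample* has $m\ge1$ draws of $x$ from each group. The *label sample* has $n\ge0$ draws of $x$ from each label class. Write $\hat\Delta$, $\hat D=|\hat\Delta|$ and $\hat U$ for the resulting empirical estimates.

The search may randomize, retrain as often as it likes, and inspect the models. It then deploys one of them, $\hat h$. Its *excess disparity* is $\mathbb E D(\hat h)-B_T$.

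**Definition 2.** A search is *$\eta$-safe* on an instance if $\mathbb E U(\hat h)\ge\bar U-\eta$.

The case $\eta=0$ is the accuracy requirement of [12], with projected performance read as expected performance.

### 2.2 When the Usual Search Backfires

**Proposition 1.** *Let $T\ge4$ and $\delta=\min\{1/2,\sqrt{\log T/(8m)}\}$. There is a trade-off-free instance on which a single run has $U=1$ and $D=0$ with probability $1-T^{-1/2}$. On this instance, selecting the lowest $\hat D$ among $T$ runs gives $U=0$ and $D=\delta$ with probability at least $1-2m^{-1/2}-2T^{-1/4}$, however ties are broken.*

The proof is in Appendix A. Successful runs agree with each other, while failed runs fail in different ways. The failures therefore get many more chances to look fair by accident.

## 3 Statistical Limits

A more careful search can avoid this example, but protecting utility has a cost that no search avoids. Define

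$$R=\min\left\{1,\ \sqrt{\frac{\log T}{m}}+\frac{\log T}{\sqrt{m(1+n\eta^2)}}\right\}.$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $T\ge4$, $m\ge1$, $n\ge0$ and $0\le\eta\le1/32$. Any search that is $\eta$-safe on all independent instances has excess disparity at least $cR$ on some independent instance, even if it knows $\nu$.*

*If $n\eta^2=0$ and $T\ge1024$, the support of $\nu$ can be taken to have VC dimension at most 11.*

Appendix B contains the proof. The models form a ladder with $M$ columns. Each step up adds a small amount of disparity and makes a model $M-1$ times more common. One hidden column is special: its models are accurate, and each is fairer by one step than the others on its rung.

At every level of true disparity, accurate and inaccurate models then have exactly equal mass. The data, however, cannot identify the special column. A search that picks from the ladder usually gets an inaccurate model, and it can restore its utility only by sometimes deploying a known accurate model at the top. For constant $M$, there are order $\log T$ steps, each of size about $1/\sqrt m$.

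**Implications.** Laufer et al. [12] suggest that measured performance is a reasonable basis for comparing models within one class. Theorem 1 puts a limit on what such comparisons deliver. In a class of VC dimension 11, all disparities can be measured simultaneously to within $O(1/\sqrt m)$ in expectation, whatever $T$ is. Even so, a search with no labels or no tolerance for loss can be forced to have constant excess disparity once $\log T\ge\sqrt m$. Simplicity of the model class does not remove this obstacle.

## 4 Searches That Meet the Limit

### 4.1 No Labels and No Loss

Call a search *order-preserving* if, on every instance,

$$\Pr[\hat h=h]=\nu(h)\,f(D(h))$$

for some non-increasing function $f\ge0$, which may depend on the instance. Such a law is a mixture of the conditional laws $\nu(\cdot\mid D\le\tau)$. An order-preserving search is therefore $0$-safe on trade-off-free instances. On independent instances, it leaves the whole distribution of utility unchanged.

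The difficulty is that selection probabilities ordinarily depend on the variances and correlations of measurement errors. The following procedure removes that dependence.

**A round of size $k$.** Train $2T$ fresh models $h_i$. Take $2k$ unused pairs $(x_s,x_s')$ from the group sample, with $x_s$ from group 1 and $x'_s$ from group 2. Set $\beta=\sqrt k/8$.

1. Let $Z_{s,i}=h_i(x_s)-h_i(x'_s)$, and replace each zero by an independent fair sign. Then $Z_{s,i}\in\{\pm1\}$ has mean $\Delta(h_i)$.
2. A vector $\sigma\in\{\pm1\}^k$ splits the rows into a plus half and a minus half. Row $2s-1$ goes to half $\sigma_s$, and row $2s$ goes to the other. Let $\mu_i^\pm$ be the means of column $i$ on the two halves, and put
$$W_i^\pm=e^{-\beta|\mu_i^\pm|},\qquad \rho_i(\sigma)=\frac{W_i^+}{W_i^++\sum_{j\ne i}W_j^-}.$$
3. Deploy $h_i$ with probability $q_i=\frac34\,2^{-k}\sum_\sigma\rho_i(\sigma)$. With the remaining probability, pass.

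Each model is scored on one half and its rivals on the other, which makes their errors independent. For a single split, the ratios can sum to far more than one. After averaging over splits, the $q_i$ sum to at most one on every dataset.

The full search runs rounds of sizes $k_t=\lfloor m/2^{t+1}\rfloor$, for $t=1,2,\dots$ while $k_t\ge1$, until one deploys a model. If none does, it deploys one fresh run.

**Theorem 2.** *Let $T\ge4$. This search uses no labels and is order-preserving. On every instance, its excess disparity is at most $160\log(2T)/\sqrt m$. It uses at most $4T+1$ training runs in expectation, and $O(Tm)$ model evaluations and real arithmetic operations.*

### 4.2 What Labels Buy

**Theorem 3.** *Let $T\ge4$, $n\ge1$ and $1\le\kappa\le\log(2T)$. There is a search using $nT$ training runs that, on every trade-off-free instance, is $5\sqrt{\kappa/n}$-safe and has excess disparity at most $8\log(2T)/\sqrt{m\kappa}$.*

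This search starts from exponential weights on measured disparity. It tilts them toward higher measured utility, but earns no credit for exceeding the average. Both theorems are proved in Appendix C.

**Corollary 1.** *Let $T\ge4$, $m\ge1$, $n\ge0$ and $0\le\eta\le1/32$. Over trade-off-free instances, the optimal worst-case excess disparity of an $\eta$-safe search is $\Theta(R)$. For order-preserving searches, it is $\Theta(\min\{1,\log T/\sqrt m\})$ for every $n$.*

*Proof.* The lower bounds follow from Theorem 1, with $\eta=0$ for the second statement. For the first upper bound, use Theorem 2 if $n\eta^2<25$, and otherwise Theorem 3 with $\kappa=\min\{n\eta^2/25,\log(2T)\}$. The second upper bound is Theorem 2. In all cases, excess disparity is at most 1. ∎

**Implications.** Labels do not improve the rate until $n$ is of order $1/\eta^2$. When $R<1$, recovering the classical rate takes $1+n\eta^2$ of order at least $\log T$. Between these points, the utility tolerance and the optimal excess disparity have a product of order $\log T/\sqrt{mn}$.

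## 5 Conclusion

Even when fairer models are no less accurate, choosing one without losing utility can take more data than measuring every candidate's disparity. We have determined how much more, up to constants.

These are worst-case results about expected performance. The constants are not optimized, and we draw no numerical conclusions about the experiments in [12]. The lower bound concerns selection among the outputs of a given training procedure. It does not constrain a firm that changes the procedure or edits its models. An open question is whether Theorem 3 can be achieved with $O(T)$ training runs.

## A Supplementary Materials on the Usual Search

Let $S$ be a sum of $k$ independent signs with common mean $d\in(-1,1)$. Adding the binomial probabilities of $S=s$ and $S=-s$ gives

$$\Pr\nolimits_d[|S|=s]=(1-d^2)^{k/2}\cosh(s\operatorname{artanh}d)\,\Pr\nolimits_0[|S|=s].\tag{1}$$

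### A.1 Proof of Proposition 1

Let $g$ and $y$ be independent and uniform. The features are $y$ and $T^3$ further bits, independent given $(g,y)$. Each bit equals 1 with probability $(1+\delta)/2$ in group 1 and $(1-\delta)/2$ in group 2.

The *good* model outputs $y$ and has mass $1-T^{-1/2}$ under $\nu$. Each of the $T^3$ *bad* models outputs its own bit, and they share the remaining mass equally. The good model has $(U,D)=(1,0)$ and the bad models have $(0,\delta)$, so the instance is trade-off-free.

For each model, $2m\hat\Delta$ is a sum of $2m$ independent signs, namely $2h-1$ in group 1 and $1-2h$ in group 2. Their mean is $0$ for the good model and $\delta$ for a bad one. Distinct models have independent sums.

Let $V$ be the good model's $\hat D$. Since $(1-\delta^2)^m\ge e^{-2m\delta^2}\ge T^{-1/4}$, equation (1) shows that the law of a bad model's $\hat D$ is a mixture giving weight $T^{-1/4}$ to the law of $V$. Some bad model is drawn twice with probability at most $T^{-2}$. Outside that event, the measured disparities thus include $N\sim\mathrm{Bin}(T,T^{-3/4})$ independent copies of $V$ belonging to bad models.

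The largest atom of $V$ has mass $a\le2\binom{2m}{m}4^{-m}\le2/\sqrt m$. Generate $V$ as its $u$-quantile, with $u$ uniform on $[0,1]$. Given $u$, each copy is strictly smaller than $V$ with probability at least $u-a$. Given $N$, the probability that no copy is strictly smaller is therefore at most

$$a+\int_a^1(1-u+a)^N\,du\le a+\frac1{N+1}.$$

Finally, $\mathbb E[1/(N+1)]\le1/((T+1)T^{-3/4})\le T^{-1/4}$. Adding the failure probabilities proves the proposition. ∎

## B Supplementary Materials on Statistical Limits

### B.1 Populations and Models

Fix integers $M\ge2$ and $L\ge1$, and numbers $0<\delta\le1/L$ and $0\le\gamma\le1$. For each $\theta\in\{1,\dots,M\}$ we define a population $P_\theta$.

Draw $g$, $y$, a region $r\in\{1,2,3,4\}$ and $z\in[0,1]$ independently and uniformly. The features are $x=(r,z,v_0,\dots,v_M)$. Only the position of $z$ relative to $\delta,2\delta,\dots,L\delta$ is recorded, so the feature space is finite. The bits $v_j$ are independent fair coins, with one exception in each region:

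- If $r=1$, then $v_\theta=1$ with probability $(1-\delta)/2$ in group 1 and $(1+\delta)/2$ in group 2.
- If $r=2$, then $v_\theta=y$ with probability $(1+\gamma)/2$.
- If $r=3$, then $v_1=\mathbf 1[g=1]$.
- If $r=4$, then $v_1=y$ with probability $(1+\gamma)/2$.

The models below do not depend on $\theta$. Here $1\le\ell\le L$ and $1\le j\le M$, and the table shows which bit each model outputs.

| Model | $r=1,2$ | $r=3$ | $r=4$ | $4D$ under $P_\theta$ | $4U$ under $P_\theta$ |
|---|---|---|---|---|---|
| $h_{\rm lo}$ | $v_0$ | $v_0$ | $v_0$ | $0$ | $0$ |
| $h_{\ell,j}$ | $v_j$ | $v_1$ if $z\le\ell\delta$, else $v_0$ | $v_0$ | $(\ell-\mathbf 1[j=\theta])\delta$ | $\gamma\mathbf 1[j=\theta]$ |
| $h_{\rm hi}$ | $v_0$ | $v_1$ if $z\le L\delta$, else $v_0$ | $v_1$ | $L\delta$ | $\gamma$ |

The last two columns follow by adding the contributions of the four regions. Because $g$ and $y$ are independent, a bit tied to $g$ contributes no utility, and a bit tied to $y$ contributes no disparity.

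**Lemma 1.** *Suppose $\nu$ does not depend on $\theta$, and $m\delta^2+n\gamma^2\le\frac18\log M$. Let $a_\theta$ be the probability under $P_\theta$ that a given search deploys one of $h_{1,\theta},\dots,h_{L,\theta}$. Then $\min_\theta a_\theta\le3/4$. If $M\ge256$, then $\min_\theta a_\theta\le1/4$.*

*Proof.* Let $P_0$ be the population with the exceptions in regions 1 and 2 removed. Write $\mathrm{kl}$ for binary relative entropy.

Given $g$ alone, the exceptional bit in region 2 is fair. So the laws of $x$ given $g$ under $P_\theta$ and $P_0$ differ only in region 1, and their relative entropy is $\frac14\mathrm{kl}(\frac{1+\delta}2\Vert\frac12)\le\delta^2/4$. In the same way, a draw of $x$ given $y$ contributes at most $\gamma^2/4$. Training runs contribute nothing. The total is at most $(m\delta^2+n\gamma^2)/2\le\frac18\log M$.

The $M$ events in the lemma are disjoint, so their average probability $b$ under $P_0$ is at most $1/M$. Let $\bar a$ be the average of the $a_\theta$. Data processing and convexity give $\mathrm{kl}(\bar a\Vert b)\le\frac18\log M$.

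Suppose $\bar a>a\ge1/M$, with $a\in\{1/4,3/4\}$. Then

$$\mathrm{kl}(\bar a\Vert b)\ge\mathrm{kl}(a\Vert1/M)\ge a\log M-0.57.$$

The right side exceeds $\frac18\log M$ when $a=1/4$ and $M\ge256$, and when $a=3/4$ and $M\ge3$. For $M=2$, we have $\mathrm{kl}(\frac34\Vert\frac12)>0.13>\frac18\log2$. Each case is a contradiction. ∎

If $n=m$ and every record reveals both $g$ and $y$, the total relative entropy is at most $m\delta^2+m\gamma^2$. The lemma and Theorem 1 therefore hold for such fully annotated data too.

### B.2 Proof of Theorem 1

**The classical term.** Take $M=\lfloor T/2\rfloor$, $L=1$, $\gamma=0$ and $\delta=\min\{1,\sqrt{\log M/(8m)}\}$. Let $\nu$ be uniform on $h_{1,1},\dots,h_{1,M}$. Utility is constant, so these instances are independent. We have $B_T=(1-1/M)^T\delta/4\le e^{-2}\delta/4$. By Lemma 1, some $\theta$ has $\mathbb ED(\hat h)\ge\delta/16$. The excess disparity is then at least

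$$\delta/40=\Omega\big(\min\{1,\sqrt{\log T/m}\}\big).\tag{2}$$

**Parameters for the ladder.** Now set

$$\gamma=\max\Big\{32\eta,\frac1{2\sqrt{n+1}}\Big\},\qquad M=\max\{256,\lceil e^{16n\gamma^2}\rceil\},\qquad L=\Big\lfloor\frac{\log(T/4)}{\log M}\Big\rfloor .$$

Then $0<\gamma\le1$ and $\log M=O(1+n\eta^2)$.

If $L=0$, then $\log T\le2\log M=O(1+n\eta^2)$. The second term in $R$ is at most a constant times the first, and (2) suffices.

Assume $L\ge1$, and set $\delta=\min\{1/L,\sqrt{\log M/(16m)}\}$. Both $m\delta^2$ and $n\gamma^2$ are at most $\frac1{16}\log M$, as Lemma 1 requires. Let $\nu$ be proportional to the weights

$$h_{\rm lo}:\ 1,\qquad h_{\ell,j}:\ (M-1)^{\ell-1},\qquad h_{\rm hi}:\ (M-1)^L.$$

**Claim 1.** *For every $\theta$, the instance $(P_\theta,\nu)$ is independent, with $\bar U=\gamma/8$ and $B_T\le e^{-4}L\delta/4$.*

*Proof.* Fix a disparity level $\ell\delta/4$ with $0\le\ell\le L$. The only model at this level with utility $\gamma/4$ is $h_{\ell+1,\theta}$ if $\ell<L$, and $h_{\rm hi}$ if $\ell=L$. Its weight is $(M-1)^\ell$. The models with utility $0$ are $h_{\rm lo}$ if $\ell=0$, and otherwise the $h_{\ell,j}$ with $j\ne\theta$. Their total weight is also $(M-1)^\ell$.

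So utility is uniform on $\{0,\gamma/4\}$ at every level. Level $0$ has probability $1/\sum_{\ell=0}^L(M-1)^\ell\ge M^{-L}\ge4/T$. It is missed by all $T$ runs with probability at most $e^{-4}$, and no disparity exceeds $L\delta/4$. ∎

**Claim 2.** *For some $\theta$, the search deploys $h_{\rm hi}$ with probability at least $1/8$.*

*Proof.* By Lemma 1, choose $\theta$ with $a_\theta\le1/4$. Let $w$ be the probability of deploying $h_{\rm hi}$ under $P_\theta$. Safety and $\eta\le\gamma/32$ give

$$\frac\gamma4(a_\theta+w)\ge\frac\gamma8-\eta\ge\frac{3\gamma}{32}.$$

Hence $w\ge3/8-1/4=1/8$. ∎

For this $\theta$, the excess disparity is at least $(1/8-e^{-4})L\delta/4\ge L\delta/40$. Since $\log T<\log4+(L+1)\log M\le3L\log M$, it is at least

$$\frac1{40}\min\Big\{1,\frac{\log T}{12\sqrt{m\log M}}\Big\}.\tag{3}$$

Together, (2) and (3) give the bound $cR$.

**VC dimension.** If $n\eta^2=0$, then $M=256$. If also $T\ge1024$, then $L\ge1$, and (3) alone is $\Omega(R)$. On any $d$ feature vectors, the models with a fixed $j$ produce at most $d+1$ labelings, since they differ only in a threshold on $z$. The support of $\nu$ thus produces at most $256(d+1)+2$ labelings. For $d=12$, this is less than $2^{12}$. ∎

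## C Supplementary Materials on the Matching Searches

### C.1 Proof of Theorem 2

Consider one round, with $\beta=\sqrt k/8$. Suppose $X$ has mean zero and $\mathbb Ee^{uX}\le e^{u^2/(2k)}$ for all real $u$. Then $\mathbb E|X|\le1/\sqrt k$. The inequality $e^{|x|}\le2\cosh x-1+|x|$ gives

$$\mathbb Ee^{2\beta|X|}\le2e^{1/32}-1+\tfrac14<\tfrac43.\tag{4}$$

We also use the following case of Jensen's inequality, for a probability vector $w$ and positive numbers $F_j$:

$$\Big(\sum_jw_j/F_j\Big)^{-1}\le\sum_jw_jF_j.\tag{5}$$

**Claim 3.** *For every sign matrix $Z$, we have $9/16\le\sum_iq_i\le1$.*

*Proof.* Let $\mu_i$ be the mean of column $i$. Then $\mu_i^\pm=\mu_i\pm\xi_i$, where

$$\xi_i(\sigma)=\frac1k\sum_{s=1}^k\sigma_s\frac{Z_{2s-1,i}-Z_{2s,i}}2.$$

Let $w$ be the probability vector with $w_i\propto e^{-\beta|\mu_i|}$. Put $F_i=e^{\beta|\xi_i|}$ and $Q(\sigma)=\sum_iw_iF_i^2$. Each $W_i^\pm$ is within a factor $F_i$ of $e^{-\beta|\mu_i|}$, so

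$$\frac{w_i/F_i}{\sum_jw_jF_j}\le\rho_i\le\frac{w_iF_i}{\sum_jw_j/F_j}.$$

Sum over $i$, and apply (5) and $(\sum_jw_jF_j)^2\le Q$. This yields

$$1/Q(\sigma)\le\sum_i\rho_i(\sigma)\le Q(\sigma).\tag{6}$$

For uniform $\sigma$, each $\xi_i$ is a sum of $k$ independent fair signs with coefficients of size at most $1/k$. By (4), $\mathbb E_\sigma Q\le4/3$, and hence $\mathbb E_\sigma[1/Q]\ge3/4$. Averaging (6) and multiplying by $3/4$ proves the claim. ∎

**Claim 4.** *The round deploys $h$ with probability $\nu(h)f(D(h))$, for some non-increasing $f\ge0$.*

*Proof.* Given the models, the rows of $Z$ are i.i.d. So $\mathbb E[\rho_i(\sigma)\mid\text{models}]$ is the same for all $\sigma$, and we may fix one split.

Condition only on $h_i=h$. The variable $Y=\sum_{j\ne i}W_j^-$ depends on the other models and the minus half. It is independent of $\mu_i^+$, and its law does not depend on $h$.

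The variable $k\mu_i^+$ is a sum of $k$ independent signs with mean $\Delta(h)$. By (1), the law of $|\mu_i^+|$ depends only on $D(h)$. For $b\ge a\ge0$, the ratio $\cosh(sb)/\cosh(sa)$ is non-decreasing in $s\ge0$. These laws therefore have monotone likelihood ratios, so $|\mu_i^+|$ is stochastically non-decreasing in $D(h)$. The endpoint $D(h)=1$ follows by continuity.

For fixed $Y$, the ratio $\rho_i$ decreases in $|\mu_i^+|$. Hence $\mathbb E[q_i\mid h_i=h]$ is a non-increasing function of $D(h)$. Summing over $i$ proves the claim. ∎

**Claim 5.** *Conditional on the round deploying a model, that model's expected disparity is at most $B_T+16\log(2T)/\sqrt k$.*

*Proof.* First fix the models and a split. Write $D_i=D(h_i)$ and $D_{\min}=\min_iD_i$. Let $\pi$ be the probability vector with $\pi_i\propto e^{-\beta D_i}$, and put $G_j^\pm=e^{\beta|\mu_j^\pm-\Delta(h_j)|}$. By (5),

$$\rho_i\le\frac{\pi_iG_i^+}{\pi_i/G_i^++\sum_{j\ne i}\pi_j/G_j^-}\le\pi_iG_i^+\Big(\pi_iG_i^++\sum_{j\ne i}\pi_jG_j^-\Big).$$

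Hoeffding's lemma and (4) give $\mathbb E(G_j^\pm)^2\le4/3$. By Cauchy–Schwarz, $\mathbb E[q_i\mid\text{models}]\le\pi_i$.

We also have $\beta(D_i-D_{\min})\le\log(1/\pi_i)$, and the entropy of $\pi$ is at most $\log(2T)$. Writing $A$ for the event that the round deploys a model, we obtain

$$\mathbb E[(D(\hat h)-D_{\min})\mathbf 1_A]\le\log(2T)/\beta.$$

Since $\Pr[A]\ge1/2$, the corresponding expectation given $A$ is at most $16\log(2T)/\sqrt k$.

It remains to show that $\mathbb E[D_{\min}\mid A]\le B_T$. Fix $\tau$ and let $u=\nu(D>\tau)^T$. There are $2T$ models, so $\Pr[D_{\min}>\tau]=u^2$. By Claim 3, the probability of $A$ given any models lies in $[1/2,1]$. Therefore

$$\Pr[D_{\min}>\tau\mid A]\le\frac{u^2}{u^2+(1-u^2)/2}=\frac{2u^2}{1+u^2}\le u.$$

Integrating over $\tau\in[0,1]$ gives the bound $B_T$. ∎

**Combining rounds.** Since $\sum_t2k_t\le m$, the rounds can use disjoint data. They also use fresh models, so they are independent. The law of $\hat h$ is a non-negative combination of $\nu$ and the measures in Claim 4. The search is thus order-preserving.

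Let $J$ be the number of available rounds. Round $t\le J$ is reached with probability at most $2^{1-t}$, and $k_t\ge m/2^{t+2}$. The final fresh run is used with probability at most $2^{-J}<4/m$. By Claim 5, the excess disparity is at most

$$\sum_{t\ge1}2^{1-t}\cdot\frac{16\log(2T)\,2^{(t+2)/2}}{\sqrt m}+\frac4m\le\frac{160\log(2T)}{\sqrt m}.$$

The expected number of rounds is at most 2, which gives the bound on training runs.

**Implementation.** The $2^k$ splits need not be enumerated. In the notation of Claim 3, draw a pair $(j,\sigma)$ with probability $\frac34w_j2^{-k}F_j(\sigma)^2$. These probabilities sum to at most one, and we pass with the remaining probability. Then deploy $h_i$ with probability $\rho_i(\sigma)/Q(\sigma)$, which is valid by (6), and otherwise pass. The overall probability of deploying $h_i$ is exactly $q_i$.

For fixed $j$, the value $F_j(\sigma)$ depends only on how many nonzero coefficients of $\xi_j$ agree in sign with $\sigma$. We can draw $j$ and this count from $O(Tk)$ weighted binomial probabilities, and then draw $\sigma$ uniformly given the count. Each round takes $O(Tk)$ operations, for a total of $O(Tm)$. ∎

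### C.2 Proof of Theorem 3

**The search.** Set $\beta=\sqrt{m\kappa}$ and $\alpha=\sqrt{n\kappa}$. Train $n$ batches of $T$ models. Let $\mathcal P$ be the set of distributions on the $nT$ runs that give each batch mass $1/n$. Write $\langle p,F\rangle$ for the mean of $F$ under $p$.

Let $\hat\pi\in\mathcal P$ be proportional to $e^{-\beta\hat D}$ within each batch, and let $\hat u$ be the average of $\hat U$ over all runs. Deploy a model drawn from a maximizer $p\in\mathcal P$ of the concave function

$$\Phi(p)=\alpha\min\{\langle p,\hat U\rangle,\hat u\}-\mathrm{KL}(p\Vert\hat\pi).$$

**A comparison distribution.** For a fixed model, Hoeffding's lemma gives

$$\mathbb Ee^{u(\hat\Delta-\Delta)}\le e^{u^2/(4m)},\qquad\mathbb Ee^{u(\hat U-U)}\le e^{u^2/(4n)}.\tag{7}$$

Put $\zeta=\hat D-D$, so that $|\zeta|\le|\hat\Delta-\Delta|$. Let $\pi\in\mathcal P$ be proportional to $e^{-\beta D}$ within each batch, with conditional law $\pi^b$ on batch $b$. Then $\mathrm{KL}(\pi\Vert\hat\pi)$ is the average over batches of $\beta\langle\pi^b,\zeta\rangle+\log\langle\pi^b,e^{-\beta\zeta}\rangle$. By (7) and Jensen's inequality,

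$$\mathbb E\,\mathrm{KL}(\pi\Vert\hat\pi)\le\sqrt{\kappa/2}+\log2+\kappa/4\le2\kappa.$$

Given that a run equals $h$, its expected weight under $\pi$ is a non-increasing function of $D(h)$. The instance is trade-off-free, so $\mathbb E\langle\pi,\hat U\rangle\ge\bar U=\mathbb E\hat u$.

Given the models, each of $\langle\pi,\hat U\rangle$ and $\hat u$ has variance at most $1/(2n)$. Each conditional mean is an average of $n$ independent variables in $[-1,1]$. Each total variance is therefore at most $3/(2n)$, and $\mathbb E(\hat u-\langle\pi,\hat U\rangle)_+\le\sqrt{6/n}$. Define

$$S=\alpha(\hat u-\langle\pi,\hat U\rangle)_++\mathrm{KL}(\pi\Vert\hat\pi).$$

Then $\mathbb ES\le\sqrt{6\kappa}+2\kappa\le4.5\kappa$. From $\Phi(p)\ge\Phi(\pi)=\alpha\hat u-S$ we get

$$\mathrm{KL}(p\Vert\hat\pi)\le S,\qquad\alpha\langle p,\hat U\rangle-\mathrm{KL}(p\Vert\hat\pi)\ge\alpha\hat u-S.\tag{8}$$

**Utility.** The variational inequality for relative entropy gives

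$$\alpha\langle p,\hat U-U\rangle-\mathrm{KL}(p\Vert\hat\pi)\le\log\langle\hat\pi,e^{\alpha(\hat U-U)}\rangle.$$

The models and $\hat\pi$ are independent of the label sample. By (7) and Jensen's inequality, the right side has expectation at most $\kappa/4$. Combining this with (8),

$$\mathbb E\langle p,U\rangle\ge\bar U-4.75\kappa/\alpha\ge\bar U-5\sqrt{\kappa/n}.$$

**Disparity.** For a run $i$ in batch $b$, we have $\beta(\hat D_i-\min_{j\in b}\hat D_j)\le\log(1/(n\hat\pi_i))$. The mean of the right side under $p$ is at most $\mathrm{KL}(p\Vert\hat\pi)+\log T$. By (8),

$$\langle p,D\rangle\le\frac1n\sum_b\Big(\min_{j\in b}D_j+2\max_{j\in b}|\zeta_j|\Big)+\frac{S+\log T}\beta.$$

The sub-Gaussian maximal inequality and (7) give $\mathbb E\max_{j\in b}|\zeta_j|\le\sqrt{\log(2T)/m}$. Since $\kappa\le\log(2T)$, the excess disparity is at most

$$2\sqrt{\frac{\log(2T)}m}+\frac{4.5\kappa+\log T}{\sqrt{m\kappa}}\le\frac{8\log(2T)}{\sqrt{m\kappa}}.\qquad∎$$
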